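\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tp}{T_{\mathrm{park}}}
\newcommand{\intuition}{\noindent\textbf{Intuition:} }
\newcommand{\takeaway}{\medskip\noindent\textbf{Takeaway:} }
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\ramp}{ramp}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}

\title{Polynomial-Time Deadlock Resolution in the Free Plane\\ with Near-Contact Sensing and No Memory or Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

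\begin{document}
\maketitle

\begin{abstract}
Quadratic programs based on control barrier functions (CBFs) keep robots a distance $D_s$ apart, but they can leave the robots stalled away from their goals. Grover, Liu and Sycara resolve such deadlocks for two robots, and for three robots in an equilateral arrangement, by a coordinated three-phase maneuver. We resolve them for any number of robots by a static feedback that satisfies the same decentralized CBF constraints. The robots are single integrators in an obstacle-free plane. They share a coordinate frame, a bound $N$ on the team size, a square that contains all goals, and a number $0<\delta\le 1/10$ such that the goals are at least $(1+\delta)D_s$ apart. Each robot uses only its position, its own goal, and the unlabeled positions of the robots within distance $(1+\delta)D_s$. It has no memory and exchanges no messages. A discontinuous version of the feedback, sampled synchronously and fast enough, brings all robots to their goals from every safe initial state. A locally Lipschitz version does so from almost every safe initial state. The time to arrive within $\delta D_s$ of the goals is polynomial in $N$, $1/\delta$ and the size of the instance, up to an exponential tail in the Lipschitz case. Since $\delta$ is arbitrary, both the goal spacing and the sensing radius can approach the limit $D_s$.
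\end{abstract}

\section{Introduction}
A common way to control a robot team is to give each robot a go-to-goal controller and to pass its output through a safety filter. With control barrier functions, the filter is a small quadratic program (CBF-QP) that each robot solves for itself \cite{ames,wang}. This guarantees safety but not arrival, because robots can block each other forever. Grover, Liu and Sycara \cite{grover} showed that such a \emph{deadlock} is an equilibrium between goal attraction and contact repulsion. Their final theorem states that a three-phase strategy resolves it: run the CBF-QP until the robots stall, rotate the stalled group rigidly, and then use the go-to-goal controllers alone. The proof is written for two robots, and the strategy also treats three robots in an equilateral triangle. They leave $N\ge4$ open, noting that the number of possible contact graphs grows at least factorially.

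Deadlock is often attributed to the lack of look-ahead in local reactive control. We test this explanation through three questions:
\begin{enumerate}
\item Which limitations of local reactive controllers are unavoidable?
\item Can force equilibria be broken for all contact graphs by one argument?
\item Can robots that sense barely beyond contact, and that neither remember nor communicate, reach tightly packed goals within a guaranteed time?
\end{enumerate}
After recalling the model in Section~\ref{review}, we answer them in the chronological order used in \cite{grover}.
\begin{enumerate}
\item \textbf{Before Deadlock} (Section~\ref{before}). We record three obstructions. Robots must sometimes move away from their goals, the sensing radius must exceed $D_s$, and a Lipschitz feedback must fail from some initial states.
\item \textbf{During Deadlock} (Section~\ref{during}). We design a new nominal controller. One vertical cut through the team shows that large forces cannot balance under it, whatever the contact graph, outside a thin set of states that we call ties.
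\item \textbf{After Deadlock} (Section~\ref{after}). We prove the main result, Theorem~\ref{main}. It concerns up to $N$ single-integrator robots in the free plane, with a common frame and with goals in a known square. Both the minimum goal spacing and the sensing radius are $(1+\delta)D_s$. If all starts and goals lie within $D$ safety distances of the origin, the robots are parked near their goals after $O(N^4(D+N)/\delta^3)$ time units and then converge exponentially. A time unit is roughly the time needed to travel $D_s$ at the controller's top speed. This holds from every safe state for the sampled discontinuous feedback. For the Lipschitz feedback, the set of initial states that need longer has exponentially small volume.
\end{enumerate}
Section~\ref{conclusions} discusses the limitations of the result.

\medskip\noindent\textbf{Remark 1:} The main text gives the statements and the ideas behind them. Complete proofs are in the appendix. The constants are very conservative, and we report no simulations or experiments.

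\section{Prior Work}
The relevant literature falls into two groups: controllers that avoid collisions, and mechanisms added to them to remove deadlock.

\subsection{Prior Work on Avoidance Control}
Reciprocal velocity obstacles \cite{orca} and barrier certificates \cite{wang} are local and provide safety, without a guarantee of arrival. Navigation functions \cite{kr} give arrival from almost every initial state. For disk robots, Karag\"oz, Bozma and Koditschek \cite{karagoz} construct a centralized navigation function under restrictions on the goals. Arslan, Guralnik and Koditschek \cite{arslan} give a centralized hybrid controller based on hierarchical clustering.

The information pattern closest to ours is that of the decentralized navigation functions of Dimarogonas et al.\ \cite{dim06}, in which no robot knows another's goal. These were extended to limited sensing in \cite{dim07}, and sufficient conditions for convergence in terms of the critical points were studied in \cite{dim11}. Verginis and Dimarogonas \cite{verginis} use priorities to extend a potential-based controller to teams. We know of no result in this line that lets both the goal spacing and the sensing radius approach $D_s$ with a static feedback and bounds the arrival time.

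\subsection{Prior Work on Deadlock Resolution}
Wang, Ames and Egerstedt \cite{wang} perturb the QP when robots stall. The rotation strategy of \cite{grover} replaces perturbation by a guarantee for small teams. Chen, Guo and Li \cite{chen} use a right-hand rule within distributed model predictive control, with communication between neighbors. Jankovic, Santillo and Wang \cite{jankovic} relate the liveness of CBF policies to the instability of their equilibria. Two recent papers treat arbitrary team sizes on prescribed paths. Rostomyan, Savla and Ioannou \cite{rostomyan} exclude deadlock at a crossing of corridors with a centralized QP. Sinhmar, Srivastava and Leonard \cite{sinhmar} need no communication, but they use internal decision states and sensed velocities. Their guarantee covers conflicts that speed changes can resolve, which excludes head-on encounters.

Our controller has no internal state, and it handles head-on encounters as well as robots enclosed by others that have already arrived. Several ingredients are borrowed. The force picture is from \cite{grover}. Priorities go back to \cite{erdmann}, and filling targets in sorted order along a direction is a standard device in disk reconfiguration \cite{coins}. We interpret discontinuous feedback by sampling, as in \cite{clss}, and use an energy with concave kinks, in the spirit of \cite{rifford}. Proving almost global convergence from a divergence inequality is Rantzer's idea \cite{rantzer}, also used in \cite{dim11}. What we add is a way to make priority act through contact pressure alone, a force estimate valid for all contact graphs, and the resulting theorem.

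\section{Avoidance Control with CBFs: Review}\label{review}
Robot $i$ has position $\p_i=(x_i,y_i)\in\mathbb R^2$, dynamics $\dot\p_i=\bu_i$ and goal $\p_{d_i}=(x_{d_i},y_{d_i})$. We take the safety margin as the unit of length, so $D_s=1$. Write
\[
\Delta\p_{ij}=\p_i-\p_j,\qquad r_{ij}=\norm{\Delta\p_{ij}},\qquad h_{ij}=r_{ij}^2-1 .
\]
A state is \emph{safe} if all $h_{ij}\ge0$, and \emph{strictly safe} if all $h_{ij}>0$. Given $\gamma>0$ and a nominal control $\hat\bu_i$, the decentralized CBF-QP of \cite{grover} is
\begin{equation}\label{qp}
\bu_i^*=\arg\min_{\bu}\norm{\bu-\hat\bu_i}^2\quad\text{subject to}\quad -\Delta\p_{ij}^T\bu\le\frac\gamma4h_{ij}\quad\forall j\ne i .
\end{equation}
When all robots obey these constraints, $\dot h_{ij}\ge-\gamma h_{ij}$ and safety is preserved. The nominal control in \cite{grover} is
\begin{equation}\label{prop}
\hat\bu_i=-k_{p_i}(\p_i-\p_{d_i}),\qquad k_{p_i}>0,
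\end{equation}
and robot $i$ is in deadlock if $\bu_i^*=\boldsymbol0$ while $\p_i\ne\p_{d_i}$. We keep \eqref{qp} and replace \eqref{prop}.

\begin{assumption}\label{ass}
The robots share a coordinate frame and three constants $N\ge2$, $L\ge1$ and $0<\delta\le1/10$. The team has $n\le N$ robots. The goals lie in $[0,L]^2$ and are pairwise at least $1+\delta$ apart. There are no obstacles.
\end{assumption}
Every finite set of goals with pairwise distances greater than $D_s$ meets the condition on the goals for a suitable origin, $L$ and $\delta$.

\section{Before Deadlock}\label{before}
We first determine what a controller has to give up. The third statement below is a classical topological obstruction \cite{kr,sontag}.

\begin{lemma}\label{obstructions}
\begin{enumerate}
\item[(i)] Under \eqref{qp}--\eqref{prop}, no distance $\norm{\p_i-\p_{d_i}}$ ever increases. There are seven goals, pairwise at least $3/2$ apart, for which every safe controller with this property fails on a nonempty open set of initial states.
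\item[(ii)] Suppose a static feedback for two or more robots ignores all robots farther away than $R\ge1$, and satisfies the constraints of \eqref{qp} at every safe state. Then a robot that senses nobody has speed at most $\gamma(R-1)/2$.
\item[(iii)] For two or more robots, no locally Lipschitz feedback keeps the strictly safe set invariant and makes the goal state globally asymptotically stable on it.
\end{enumerate}
\end{lemma}
\intuition Robots that refuse to leave their goals can form a fence. A robot that sees nothing must allow for a neighbor just outside its range. A continuous rule cannot always choose on which side two robots pass.
\begin{proof}See Appendix~\ref{appbefore}.\end{proof}

\takeaway Failure of \eqref{qp}--\eqref{prop} needs no symmetry in the initial state. A sensing radius slightly above $D_s$ is the least one can ask for, and one must choose between Lipschitz continuity and stabilization from every state.

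\section{During Deadlock}\label{during}
\subsection{The Controller and its Mechanics Interpretation}
Each robot is pulled to the left against a virtual wall that only it feels. The wall has a narrow notch, with the goal at its deepest point. Nearby robots repel each other horizontally. Robots whose goals lie farther left pull much harder. A robot that feels far more contact pressure than its own pull could explain moves upward, out of the way.

Let $\clip(s;\alpha,\beta)=\min\{\beta,\max\{\alpha,s\}\}$, $\ramp(s)=\clip(s;0,1)$, $\sat(s)=\clip(s;-1,1)$ and $s_+=\max\{s,0\}$. All robots use the constants
\begin{equation}\label{constants}
\begin{gathered}
a=\frac{\delta}{10},\qquad \kappa=\frac{a^3}{200N^2},\qquad \epsilon=\frac{\kappa}{10N},\qquad \Gamma=\frac{40}{\epsilon},\qquad K=\Gamma^{\lfloor L/a\rfloor+1},\\
\lambda=\frac{\log(1+K)}{a},\qquad \tau=\frac\kappa\lambda,\qquad w_0=\frac{\kappa}{10^6N^3\lambda},
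\end{gathered}
\end{equation}
and a smoothing width $w\in[0,w_0]$. Although $K$ is large, $\lambda=O(L\delta^{-2}\log(N/\delta))$. Thus $1/\tau$ and $1/w_0$ are polynomially bounded in $N$, $L$ and $1/\delta$. Walls and contacts obey the spring law
\[
\varphi(s)=e^{\lambda\clip(s;0,a)}-1\in[0,K].
\]

\paragraph{Pull.} From its own goal, robot $i$ computes a \emph{class} and a \emph{pull},
\[
q_i=\lfloor x_{d_i}/a\rfloor,\qquad m_i=\Gamma^{\lfloor L/a\rfloor-q_i}\in[1,K/\Gamma].
\]

\paragraph{Wall.} Its wall profile, wall compression and wall force are
\[
X_i(y)=x_{d_i}+2\ramp\Big(\frac{|y-y_{d_i}|}{a}-1\Big),\quad
s_i=X_i(y_i)-x_i+\frac{\log(1+m_i)}{\lambda},\quad W_i=\varphi(s_i).
\]
The last term of $s_i$ lies in $(0,a)$. It makes $W_i=m_i$ exactly when $x_i=X_i(y_i)$.

\paragraph{Contacts.} Let $\xi_{ij}=x_i-x_j$, and let $\succ$ be the lexicographic order on positions, with $x$ compared first. For $w>0$, put $\sigma_{ij}=\sat(\xi_{ij}/w)$ and $|\xi|_w=\int_0^\xi\sat(t/w)\,dt$. For $w=0$, put $|\xi|_0=|\xi|$, and let $\sigma_{ij}$ be $1$ if $\p_i\succ\p_j$ and $-1$ otherwise. Define
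\[
s_{ij}=1+4a-r_{ij}-a|\xi_{ij}|_w,\qquad F_{ij}=\varphi(s_{ij}),\qquad e_{ij}=\frac{\xi_{ij}}{r_{ij}}+a\sigma_{ij}.
\]
Then $F_{ij}=F_{ji}$ and $e_{ij}=-e_{ji}$. Since $0\le|\xi_{ij}|_w\le r_{ij}$ and $(1+a)^2\le1+3a$,
\begin{equation}\label{range}
F_{ij}=0\ \text{ if } r_{ij}\ge1+4a,\qquad F_{ij}=K\ \text{ if } r_{ij}\le1+a .
\end{equation}
The term $a|\xi_{ij}|_w$ makes the contact zone slightly pointed at the top and bottom, so that even a nearly vertical contact pushes sideways. The net spring force, total load and contact pressure on robot $i$ are
\[
f_i=W_i+\sum_{j\ne i}F_{ij}e_{ij},\qquad S_i=m_i+W_i+\sum_{j\ne i}F_{ij},\qquad P_i=\max_{j\ne i}F_{ij},
\]
with $P_i=0$ for a lone robot.

\paragraph{Feedback.} Set
\begin{align*}
v_i&=\frac{f_i-m_i}{S_i},&
\theta_i&=\ramp\Big(2-\frac{2\max\{W_i,P_i\}}{K}\Big),\\
\beta_i&=\frac{\kappa}{S_i}\sum_{j\ne i}F_{ij}(\sigma_{ij})_+,&
c_i&=\min\Big\{2,\ \min_{j:\,x_j>x_i}\frac{2(r_{ij}-1)_+}{a(x_j-x_i)}\Big\}.
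\end{align*}
Here $v_i$ is the desired horizontal velocity. The factor $\theta_i$ stops leftward and vertical motion when a spring is fully compressed, and $c_i$ limits rightward motion. The small term $\beta_i$ pushes the state out of ties. The feedback $\U_i=(U_i^x,U_i^y)$ is
\begin{equation}\label{law}
\boxed{\begin{aligned}
U_i^x&=\min\big\{c_i,\ \max\{v_i,\theta_iv_i\}+\beta_i\big\},\\
U_i^y&=\theta_i\Big[\kappa\ramp\Big(\frac{\epsilon P_i}{m_i}-1\Big)\ramp(L+3-y_i)-\epsilon\sat\Big(\frac{y_i-y_{d_i}}{a}\Big)\Big].
\end{aligned}}
\end{equation}
Our nominal control is $\hat\bu_i=\nu\U_i$, with a common speed scale $0<\nu\le\gamma\delta/40$. Lemma~\ref{basic} shows that \eqref{qp} returns it unchanged. Unless stated otherwise, we measure time in units of $1/\nu$, so the closed loop is $\dot\p=\U(\p)$.

\begin{mydef}\label{traj}
An \emph{exact trajectory} is a locally absolutely continuous curve on $[0,\infty)$ with $\dot\p=\U(\p)$ almost everywhere. A \emph{sampled trajectory} has an unbounded increasing sequence of sampling instants, starting at $0$ and with gaps at most $\tau$. It is continuous and satisfies $\dot\p(t)=\U(\p(\bar t))$, where $\bar t$ is the last sampling instant not after $t$. For $w>0$, ``trajectory'' means an exact trajectory. For $w=0$, it means either kind.
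\end{mydef}
On an exact trajectory we regard every time as a sampling instant, so $\bar t=t$. Sampled trajectories exist from every safe state. For $w=0$ we do not assert that exact ones do.

\begin{lemma}\label{basic}
\textbf{Locality and Safety.} Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] $\U_i$ depends only on the common constants, $\p_i$, $\p_{d_i}$, and the set of positions of the robots within distance $1+\delta$. Also $\norm{\U_i}\le1.1$.
\item[(ii)] At safe states, $\nu\U_i$ satisfies all constraints of \eqref{qp}. Trajectories preserve safety and strict safety.
\item[(iii)] If $w>0$, then $\U$ is locally Lipschitz on the strictly safe set, and each strictly safe state has a unique trajectory.
\item[(iv)] If $D\ge L+3$ and the robots start safely in $[-D,D]^2$, they remain in $[-D-2N,D+2N]^2$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{appbasic}.\end{proof}
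In the remaining lemmas, Assumption~\ref{ass} holds, trajectories start as in (iv), and $B=2(D+N)$.

\subsection{Characteristics of $N$-Robot Jams}
Call a nonempty group $J$ of robots \emph{closed} if $F_{ij}=0$ whenever $i\in J$ and $j\notin J$. Its \emph{stress} and its largest pull are
\[
M_J=\max_{i\in J}\max\{W_i,P_i\},\qquad m_J=\max_{i\in J}m_i .
\]
Call robot $i$ \emph{unblocked} if no robot $j$ has both $x_j>x_i$ and $r_{ij}\le1+a$.

\begin{mydef}
A state is a \emph{tie} if some unblocked robot $i$ and some $j\ne i$ satisfy $0\le\xi_{ij}<w$ and $F_{ij}\ge S_i/8$. For a time interval $I$, let $\Theta(I)$ be the time that the trajectory spends in ties during $I$.
\end{mydef}
There are no ties when $w=0$.

\begin{lemma}\label{cut}
\textbf{Force Imbalance.} At a safe state that is not a tie, let $J$ be closed with $M_J\ge m_J$. Then some set $R\subseteq J$ of unblocked robots satisfies $\sum_{i\in R}f_i\ge aM_J$.
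\end{lemma}
\intuition Cut the group just to the left of the rightmost robot that carries the largest force. Forces between robots to the right of the cut cancel. Every other spring force on them points to the right.
\begin{proof}See Appendix~\ref{appstress}.\end{proof}

\begin{lemma}\label{relax}
\textbf{Stress Relaxation.} Let $I$ be a bounded time interval that starts at a sampling instant, and let $J$ be closed throughout $I$. The set of $t\in I$ with $M_J(\bar t)>m_J/\epsilon$ has measure at most $B/\kappa+10N\Theta(I)$.
\end{lemma}
\intuition The imbalance releases spring energy faster than the slow vertical motion can supply it. Hence the stress falls to a level set by the strongest pull in the group.
\begin{proof}See Appendix~\ref{appstress}.\end{proof}

\takeaway By \eqref{law}, the upward term of robot $i$ is active only when $P_i>m_i/\epsilon$. The strongest robots of a closed group therefore rarely yield, although no robot knows which ones they are.

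\section{After Deadlock: Deadlock Resolution}\label{after}
The \emph{lane} of robot $i$ is the strip $|y-y_{d_i}|\le a$, and its \emph{box} is the part of the lane with $|x-x_{d_i}|\le a$. The robot is \emph{in its funnel} if $s_i\le a$. Let $\Tp\in[0,\infty]$ be the first time at which all robots are in their boxes. The motion has three phases. They belong only to the analysis, since \eqref{law} has no modes.
\begin{enumerate}
\item The walls push all robots into their funnels.
\item The robots reach their boxes for good, in order of class. Each travels left along its lane while the weaker robots in its way climb out of it, even if they were already at their goals.
\item All contacts have ended, and each robot converges inside its box.
\end{enumerate}

\begin{lemma}\label{funnel}
\textbf{Progress is Permanent.}
\begin{enumerate}
\item[(i)] A robot that is in its funnel at a sampling instant stays in it.
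\item[(ii)] If robot $i$ is in its box, robot $j\ne i$ is in its funnel, and $q_j\ge q_i$, then $r_{ij}>1+5a$.
\item[(iii)] A robot that is in its box at a sampling instant stays there as long as $P_i=0$. If $P_i$ remains zero, the robot converges exponentially to its goal.
\end{enumerate}
\end{lemma}
\intuition A robot of a later class can approach a filled box only along its own lane, where its wall stops it at its own goal.
\begin{proof}See Appendix~\ref{appres}.\end{proof}

\begin{lemma}\label{park}
\textbf{Only Ties Cause Delay.} Let $T_0=12NB/\epsilon$. Every finite $T\le\Tp$ satisfies
\[
T\le T_0+600N^2\,\Theta([0,T]).
\]
\end{lemma}
\intuition While the current robot is obstructed, some other robot climbs out of its way at speed about $\kappa$. All robots together descend at rate at most $N\epsilon=\kappa/10$. In the long run it is therefore obstructed at most a tenth of the time.
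\begin{proof}See Appendix~\ref{appres}.\end{proof}

\begin{lemma}\label{divergence}
\textbf{Ties Expand Volume.} If $w>0$, then at almost every strictly safe state
\[
\dv\U\ \ge\ -21N\lambda+\frac{\kappa}{8w}\one_{\mathrm{tie}}.
\]
\end{lemma}
\intuition Trajectories stay in a bounded set, so only a small volume of them can spend much time in ties.
\begin{proof}See Appendix~\ref{appres}.\end{proof}

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, and let every robot run \eqref{qp} with the nominal control $\nu\U_i$ from \eqref{law}, where $0<\nu\le\gamma\delta/40$. Measure time in units of $1/\nu$, understand trajectories as in Definition~\ref{traj}, and for $D\ge L+3$ put
\[
T_0=\frac{24N(D+N)}{\epsilon}=4.8\cdot10^7\,\frac{N^4(D+N)}{\delta^3}.
\]
Every trajectory from a safe state remains safe. The goal state is locally exponentially stable, and every such trajectory with $\Tp<\infty$ converges to it exponentially. Moreover:
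\begin{enumerate}
\item[(a)] \textbf{Every initial state.} If $w=0$, every trajectory from a safe state in $[-D,D]^{2n}$ has $\Tp\le T_0$.
\item[(b)] \textbf{Lipschitz feedback.} If $0<w\le w_0$, then for all $T\ge2T_0$,
\[
\vol\big\{\p(0)\in[-D,D]^{2n}\text{ strictly safe}:\ \Tp>T\big\}\le e^{-T}.
\]
\end{enumerate}
The feedback does not depend on $D$. Hence all robots converge to their goals from every safe state in case (a), and from almost every safe state in case (b).
\end{theorem}
\begin{proof}See Appendix~\ref{appmain}.\end{proof}

Case (a) includes all deadlock states of \eqref{qp}--\eqref{prop}, with any contact graph. By Lemma~\ref{obstructions}, the null set in (b) cannot be removed, and the sensing radius cannot be lowered to $D_s$. With one bit of memory per robot, the original controller can also be kept until a conflict appears, as it is in \cite{grover}.

\begin{corollary}\label{switch}
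Let Assumption~\ref{ass} hold, let $w=0$, and let the gains $k_{p_i}>0$ be arbitrary. Suppose the robots sample synchronously, with steps of at most $\min\{\tau/\nu,1/\gamma,1/\max_ik_{p_i}\}$ in physical time. Each robot runs \eqref{qp}--\eqref{prop} until the first sampling instant at which another robot is within distance $1+\delta/2$, and uses the nominal control $\nu\U_i$ from then on. Then, from every safe state, the team stays safe and all robots converge to their goals.
\end{corollary}
\begin{proof}See Appendix~\ref{appmain}.\end{proof}

\section{Conclusions}\label{conclusions}
Under Assumption~\ref{ass}, deadlock is forced neither by the decentralized CBF constraints nor by short-range sensing, and removing it requires no memory or communication. A change of nominal controller extends the resolution theorem of \cite{grover} to all team sizes and all deadlock geometries, with a polynomial bound on the parking time.

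The controller is not meant for direct deployment. It is slow, it relies on precise distance measurements, and every robot must run it. It also needs a common frame and free space around the team. We do not know the best possible dependence of the time on $N$ and $\delta$, or whether the common frame can be dropped. Obstacles and higher-order dynamics are left for future work.

\appendix
\section{Appendix}
\subsection{Before Deadlock Results}\label{appbefore}
\begin{proof}[Proof of Lemma~\ref{obstructions}]
(i) At a safe state, $\bu_i^*$ is the projection of $\hat\bu_i$ onto a convex set that contains $\boldsymbol0$. Hence
\begin{equation}\label{proj}
\hat\bu_i^T\bu_i^*\ge\norm{\bu_i^*}^2 ,
\end{equation}
and under \eqref{prop} the distance to the goal cannot increase. Put six goals at the vertices of a regular hexagon of side $3/2$, and a seventh at distance $3$ from its center. Start the first six robots within $0.1$ of their goals, and the seventh within $0.1$ of the center. These states are strictly safe. At all times, each point on the boundary of the hexagon is within $0.85$ of one of the first six robots. So the seventh robot never leaves the hexagon.

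(ii) Let $\bu\ne\boldsymbol0$ be the control of a robot that senses nobody. Place another robot at distance $r>R$ in the direction of $\bu$, and all others far away. The control is unchanged, so $r\norm\bu\le\gamma(r^2-1)/4$. This gives $\norm\bu\le\gamma(r-1)/2$. Let $r$ decrease to $R$.

(iii) The domain of attraction of an asymptotically stable equilibrium of a locally Lipschitz vector field is contractible \cite[Section 5.9]{sontag}. The strictly safe set is not contractible, because it contains a loop along which $\Delta\p_{12}$ winds once around the origin.
\end{proof}

\subsection{Locality and Safety Results}\label{appbasic}
We use the following facts throughout. From \eqref{constants}, $a\le0.01$, $\kappa/a\le10^{-6}$ and $\lambda\ge1/a$. The function $\log(1+\varphi)$ is $\lambda$-Lipschitz, so
\begin{equation}\label{phiprime}
0\le\varphi'\le\lambda(1+\varphi)\quad\text{almost everywhere}.
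\end{equation}
The number $v_i$ is a weighted average of $-1$, $1$ and the $e_{ij}$, with weights $m_i$, $W_i$ and $F_{ij}$. Since $|e_{ij}|\le1.01$, we have $|v_i|\le1.01$. Also $0\le\beta_i\le\kappa$ and $c_i\ge0$. Therefore
\begin{equation}\label{speeds}
-1.01\,\theta_i\le U_i^x\le1.02,\qquad |U_i^y|\le1.1\,\kappa\theta_i,\qquad U_i^y\ge-\epsilon .
\end{equation}
A robot $j$ with $r_{ij}>1+a$ can contribute to $c_i$ only a number larger than $2/(1+a)>1.9$, which does not affect $U_i^x$. In particular, $c_i>1.9$ for an unblocked robot.

Finally, at a safe state each robot has at most six others within distance $1.1$. Otherwise two of them would subtend an angle of at most $2\pi/7$ at that robot. Their squared distance is convex in their two radii, which lie in $[1,1.1]$. Checking the endpoints bounds their distance by $2.2\sin(\pi/7)<1$, a contradiction. Thus at most $3N$ pairs are within distance $1.1$.

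\begin{proof}[Proof of Lemma~\ref{basic}]
(i) This follows from \eqref{range}, \eqref{speeds} and the remark about $c_i$.

(ii) At any state with distinct positions we claim that
\[
(\p_j-\p_i)^T\U_i\le\frac2a(r_{ij}-1)_+\le\frac1a(h_{ij})_+ .
\]
If $r_{ij}>1+a$, the left side is at most $1.1r_{ij}\le\frac2a(r_{ij}-1)$. If $r_{ij}\le1+a$, then $\theta_i=0$ by \eqref{range}. So $U_i^y=0$ and $0\le U_i^x\le c_i$, and the claim follows from the definition of $c_i$.

Since $\nu/a\le\gamma/4$, the constraints of \eqref{qp} hold at safe states. On exact trajectories, $\dot h_{ij}\ge-\frac4a(h_{ij})_+$. On sampled ones, convexity gives $h_{ij}(t)\ge(1-4\tau/a)h_{ij}(\bar t)$, and $4\tau/a<1$. Both inequalities preserve safety and strict safety.

(iii) For $w>0$, only the term $c_i$ needs comment. Near a strictly safe state with $x_j=x_i$, the contribution of $j$ to $c_i$ is absent or exceeds $2$. So $c_i$ is locally Lipschitz. Solutions are unique, and they exist for all time because speeds are bounded and $h_{ij}(t)\ge h_{ij}(0)e^{-4t/a}$.

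(iv) We have $U_i^y\le0$ for $y_i\ge L+3$ and $U_i^y\ge0$ for $y_i\le0$. A sampling step moves a robot by less than $1/2$. Hence $|y_i|\le D+1$.

Let $z_1\le\dots\le z_n$ be the sorted $x$-coordinates. We show by induction on $k$ that $z_k\le D+2k$ at all times. Suppose $z_k>D+2k-1/2$ at a sampling instant, and let $i$ be the $k$th robot in lexicographic order. By the induction hypothesis it is more than $3/2$ to the right of all its predecessors. So $F_{ij}>0$ implies $e_{ij}\le0$ and $\sigma_{ij}\le0$. Also $W_i=0$, since $x_i>L+3$. Therefore $U_i^x\le0$.

On a sampled trajectory, the first $k$ robots then stay at or to the left of the current value of $z_k$ during the step. On an exact trajectory, $\dot z_k=\dot x_i\le0$ at almost every such time. This proves the upper bound. The lower bound is symmetric: a robot with $x_i<-D$ has $W_i=K>m_i$, so $U_i^x\ge0$ if it has no contact with a successor.
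\end{proof}
By (iv) we have, at all times,
\begin{equation}\label{size}
s_i\le B,\qquad |y_i-y_{d_i}|\le B,\qquad x_i\le B-1,\qquad\text{and}\qquad B\ge12 .
\end{equation}

\subsection{During Deadlock Results}\label{appstress}
In this subsection $M=M_J$ and $m=m_J$.

\begin{proof}[Proof of Lemma~\ref{cut}]
Let $k$ be the lexicographically last robot of $J$ with $\max\{W_k,P_k\}=M$, and let $R=\{i\in J:\p_i\succeq\p_k\}$. Suppose $i\in R$ were blocked by a robot $j$. Then $F_{ij}=K$, so $j\in J$ and $P_j=M=K$. Since $\p_j\succ\p_k$, this contradicts the choice of $k$. So all robots of $R$ are unblocked.

Contacts inside $R$ cancel, and therefore
\[
\sum_{i\in R}f_i=\sum_{i\in R}W_i+\sum_{i\in R}\sum_{j\in J\setminus R}F_{ij}e_{ij}.
\]
Every term is nonnegative, because $\p_i\succ\p_j$ implies $e_{ij}\ge0$. If $W_k=M$, we are done. Otherwise $F_{kj}=M$ for some $j\in J$, and $\p_k\succ\p_j$ by the choice of $k$. We have $S_k\le m+7M\le8M$. Since the state is not a tie, $\xi_{kj}\ge w$, and so $\sigma_{kj}=1$. Hence $F_{kj}e_{kj}\ge aM$.
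\end{proof}

\begin{proof}[Proof of Lemma~\ref{relax}]
Let $\Phi(s)=\int_{-\infty}^s\varphi$, and define
\[
\Psi=\lambda\sum_{i\in J}\Phi(s_i)+\lambda\sum_{\{i,j\}\subseteq J}\Phi(s_{ij}),\qquad
\mu=\frac m\kappa,\qquad \bar M=\max\{M,\mu\},\qquad \rho=\frac{3N\kappa}{a}.
\]
Note that $10^6\le\mu\le K$.

\emph{Step 1: energy balance.} The compression $s_{ij}$ is a concave function of $\Delta\p_{ij}$, and $-(e_{ij},(y_i-y_j)/r_{ij})$ is a supergradient. The profile $X_i$ is $(2/a)$-Lipschitz. Since $J$ is closed, \eqref{speeds} gives, almost everywhere on an exact trajectory,
\begin{equation}\label{first}
\dot\Psi/\lambda\le-\sum_{i\in J}f_iU_i^x+(6.6+2.2/a)N\kappa M .
\end{equation}
The last term bounds the vertical work on at most $3N$ contacts and $N$ walls.

On a sampled trajectory, we let a dotted quantity denote its difference quotient over $[\bar t,t]$, and we evaluate right-hand sides at $\bar t$. Put $\Delta=t-\bar t\le\tau$. Only the walls and the pairs within distance $1.1$ at time $\bar t$ contribute during the step, so there are at most $4N$ terms. Each compression is at most its initial value $s$ plus the linear increment $\eta$ used in \eqref{first}, and $|\eta|\le3\Delta$. The function $\Phi$ is nondecreasing, and \eqref{phiprime} gives
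\[
\Phi(s+\eta)-\Phi(s)-\varphi(s)\eta\le\tfrac12\eta^2\lambda(1+M)e^{\lambda|\eta|}\le5\kappa\bar M\Delta .
\]
So \eqref{first} holds for sampled trajectories with an extra term $20N\kappa\bar M$.

Since $c_i\ge0$, we can write $U_i^x=\alpha_iv_i+\beta_i'$ with $0\le\alpha_i\le1$ and $0\le\beta_i'\le\kappa$. We can take $\alpha_i=1$ when $i$ is unblocked and $v_i\ge0$. From $f_i=S_iv_i+m_i$ and $|f_i|\le7.1M$ we obtain
\[
f_iU_i^x\ge\alpha_iS_iv_i^2-1.01m-7.1\kappa M .
\]
Now $m\le\kappa\bar M$ and $35+2.2/a\le3/a$. So for both kinds of trajectory,
\begin{equation}\label{balance}
\dot\Psi/\lambda\le-\sum_{i\in J}\alpha_iS_iv_i^2+\rho\bar M .
\end{equation}
Suppose that $M\ge\mu$ and the state is not a tie. The set $R$ of Lemma~\ref{cut} satisfies $\sum_RS_iv_i\ge aM-Nm\ge aM/2$ and $\sum_RS_i\le8NM$. The Cauchy--Schwarz inequality, applied to the robots of $R$ with $v_i\ge0$, gives
\[
\sum_{i\in J}\alpha_iS_iv_i^2\ge\frac{a^2M}{32N}\ge2\rho M .
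\]
In this case, therefore,
\begin{equation}\label{decay}
\dot\Psi\le-\lambda\rho M .
\end{equation}

\emph{Step 2: rescaling the energy.} For $s\le a$ we have $\lambda\Phi(s)=\varphi(s)-\log(1+\varphi(s))$, which lies between $\varphi(s)/2-1$ and $\varphi(s)$. Hence
\begin{equation}\label{compare}
M\le2\Psi+2\quad\text{always},\qquad \Psi\le4NM\quad\text{if }M<K .
\end{equation}
Define
\[
g(u)=\clip\Big(\frac{u}{4N};\mu,K\Big),\qquad Z=\int_{4N\mu}^{\Psi}\frac{du}{g(u)} .
\]
Then $\bar M\le9Ng(\Psi)$. This is clear if $g(\Psi)=K$. Otherwise $\Psi\le4Ng(\Psi)$, and \eqref{compare} applies. Also by \eqref{compare}, $Z\ge0$ implies $M\ge g(\Psi)\ge\mu$.

Since $Z$ is a concave function of $\Psi$, the inequality $\dot Z\le\dot\Psi/g(\Psi)$ holds for difference quotients as well as for derivatives. So \eqref{balance} and \eqref{decay} give
\begin{equation}\label{zrate}
\dot Z\le9N\lambda\rho\ \text{ always},\qquad \dot Z\le-\lambda\rho\ \text{ if $Z\ge0$ and the state is not a tie}.
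\end{equation}
We need two more bounds. Using $\Phi(s)\le Ks_+$, $s_{ij}\le4a$ and \eqref{size}, we get
\[
Z\le4N\log K+\Psi/K\le\lambda(4Na+NB+12Na)\le2\lambda NB .
\]
Next, $Z\ge4N\log(\Psi/(4N\mu))$ when $\Psi\ge4N\mu$. Consequently
\begin{equation}\label{calm}
Z\le\tfrac12\quad\Longrightarrow\quad M\le8e^{1/8}N\mu+2\le10N\mu=m/\epsilon .
\end{equation}

\emph{Step 3: integration.} On an exact trajectory, \eqref{zrate} gives
\[
\frac{d}{dt}Z_+\le-\lambda\rho\one_{Z>0}+10N\lambda\rho\one_{\mathrm{tie}}\quad\text{almost everywhere}.
\]
So the time in $I$ with $Z>0$ is at most $2NB/\rho+10N\Theta(I)$.

On a sampled trajectory there are no ties. Thus $Z$ falls at rate at least $\lambda\rho$ until it is nonpositive at a sampling instant, which takes at most $2NB/\rho+\tau$. For the rest of $I$, \eqref{zrate} keeps $Z\le9N\lambda\rho\tau\le1/2$.

Finally, $2NB/\rho+\tau=2aB/(3\kappa)+\tau\le B/\kappa$, and \eqref{calm} completes the proof in both cases.
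\end{proof}

\subsection{Deadlock Resolution Results}\label{appres}
\begin{proof}[Proof of Lemma~\ref{funnel}]
(i) By \eqref{phiprime}, $\theta_i\le2(K-W_i)/K\le3\lambda(a-s_i)_+$. By \eqref{speeds}, $s_i$ grows at rate at most
\[
(1.01+2.2\kappa/a)\,\theta_i\le6\lambda(a-s_i)_+,
\]
evaluated at $\bar t$. Since $6\lambda\tau<1$, neither kind of trajectory can cross the level $s_i=a$ upward.

(ii) The hypotheses give $x_j\ge X_j(y_j)-a$ and $x_{d_j}>x_{d_i}-a$. If $|y_j-y_{d_j}|\ge2a$, then $X_j(y_j)=x_{d_j}+2$, and so $x_j-x_i\ge2-3a>1+5a$.

Otherwise $\p_j$ is within $\sqrt5a$ of the horizontal ray that runs to the right from $\p_{d_j}$. This ray is at distance at least $1+9a$ from $\p_{d_i}$. Indeed, if $x_{d_j}\ge x_{d_i}$, its nearest point is $\p_{d_j}$. If not, the distance is $|y_{d_j}-y_{d_i}|\ge1+10a-a$. Hence $r_{ij}\ge1+(9-\sqrt5-\sqrt2)a>1+5a$.

(iii) Inside the box, and with $P_i=0$, the feedback reduces to
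\[
U_i^x=v_i=\frac{W_i-m_i}{W_i+m_i},\qquad U_i^y=-\frac{\epsilon\theta_i}{a}(y_i-y_{d_i}).
\]
Here we used that $v_i<0$ implies $W_i<m_i\le K/2$, and hence $\theta_i=1$. In the box, $v_i$ is a nonincreasing, $2\lambda$-Lipschitz function of $x_i$ alone. It vanishes only at $x_{d_i}$, where its slope is negative. Since $2\lambda\tau<1$ and $\epsilon\tau/a<1$, sampling causes no overshoot. So neither coordinate error increases in absolute value, and $|x_i-x_{d_i}|$ decays exponentially. For $x_i$ near $x_{d_i}$ we have $\theta_i=1$, so $|y_i-y_{d_i}|$ decays exponentially too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{park}]
Number the robots so that $q_1\le\dots\le q_n$. Let $t_0$ be the first sampling instant at which all robots are in their funnels. For $i\ge1$, let $t_i$ be the first sampling instant, not before $t_{i-1}$, at which robot $i$ is in its box. These times may be infinite.

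By Lemma~\ref{funnel} and induction on $i$, robots $1,\dots,i$ stay in their boxes and have no contacts from time $t_i$ on. Indeed, robot $i$ has no contact with earlier robots by the induction hypothesis. While it is in its box, part (ii) keeps all later robots outside contact range by a margin $a$, and then part (iii) keeps it in the box. In particular, $\Tp\le t_n$.

\emph{Phase 1.} At sampling instants before $t_0$, the whole team has stress $K$, which exceeds $m_1/\epsilon$. By Lemma~\ref{relax}, every bounded interval $I=[0,t]$ with $t\le t_0$ satisfies
\begin{equation}\label{phase1}
|I|\le B/\kappa+10N\Theta(I).
\end{equation}

\emph{Phase 2.} Fix $i\ge1$ and a bounded interval $I=[t_{i-1},t]$ with $t\le t_i$. We claim that
\begin{equation}\label{phase2}
|I|\le11B/\epsilon+600N^2\Theta(I).
\end{equation}
The group $J=\{i,\dots,n\}$ is closed on $I$, and $m_J=m_i$. Put
\[
Y=\max\{|y_j-y_{d_j}|:\ j\in J,\ q_j=q_i\}.
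\]
Discard the right endpoint of $I$, and divide the remaining times into four types according to the state at the last sampling instant:
\begin{enumerate}
\item $M_J>m_i/\epsilon$;
\item $M_J\le m_i/\epsilon$ and $Y>a$;
\item $M_J\le m_i/\epsilon$, $Y\le a$ and $P_i>m_i/20$;
\item $M_J\le m_i/\epsilon$, $Y\le a$ and $P_i\le m_i/20$.
\end{enumerate}
Let $\ell_1,\dots,\ell_4$ be the measures of these four sets. At times of types 2--4, all robots of $J$ have $\theta_j=1$, because $m_i/\epsilon\le K/40$.

\emph{Type 1.} Lemma~\ref{relax} gives $\ell_1\le B/\kappa+10N\Theta(I)$.

\emph{Type 2.} At times of types 2--4, each robot $j\in J$ of class $q_i$ has $\epsilon P_j/m_j\le1$. Hence $U_j^y=-\epsilon\sat((y_j-y_{d_j})/a)$. So $Y$ does not increase at these times, and it decreases at rate at least $\epsilon$ at times of type 2. This also holds over a sampling step of length $\Delta$, since an error of size at most $a$ becomes at most $a-\epsilon\Delta$. At times of type 1, $Y$ grows at rate at most $1.1\kappa$. By \eqref{size}, $\epsilon\ell_2\le B+1.1\kappa\ell_1$. Therefore
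\begin{equation}\label{l12}
\ell_1+\ell_2\le B/\epsilon+12N\ell_1\le2.2B/\epsilon+120N^2\Theta(I).
\end{equation}

\emph{Type 3.} Some $j\in J$ has $F_{ij}>m_i/20$. Two goals of the same class differ in height by at least $1+9a$, so two robots of that class in their lanes are at least $1+7a$ apart. Hence $q_j>q_i$, and
\[
\epsilon P_j/m_j\ge\epsilon\Gamma/20=2 .
\]
Also $|y_j-y_{d_i}|\le1+5a$, so $y_j\le L+2$. It follows from \eqref{law} that $U_j^y\ge\kappa-\epsilon$. Consider
\[
H=\sum_{k=1}^n\clip(y_k-y_{d_i};-2,2)\in[-2N,2N].
\]
By \eqref{speeds}, each summand always has rate at least $-\epsilon$. At a time of type 3, the summand of robot $j$ has rate at least $\kappa-\epsilon$, since it is not clipped at any point of the step. Thus $\kappa\ell_3-N\epsilon|I|\le4N$, that is,
\begin{equation}\label{l3}
\ell_3\le0.4/\epsilon+|I|/10 .
\end{equation}

\emph{Type 4.} Robot $i$ is in its lane and its funnel, but not in its box. The funnel gives $x_i\ge x_{d_i}-a$, so in fact $x_i>x_{d_i}+a$ and $W_i=0$. Since $\sum_jF_{ij}\le0.3m_i$,
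\[
U_i^x\le v_i+\kappa\le\frac{0.303-1}{1.3}+\kappa\le-\frac12 .
\]

At all other times $U_i^x\le1.1$. Throughout $I$ we have $-a\le x_i\le B-1$, so
\[
-B\le-\tfrac12|I|+1.6(\ell_1+\ell_2+\ell_3).
\]
Substituting \eqref{l12} and \eqref{l3} gives
\[
0.34|I|\le B+\frac{3.52B+0.64}{\epsilon}+192N^2\Theta(I)\le\frac{3.6B}{\epsilon}+192N^2\Theta(I),
\]
which proves \eqref{phase2}.

To finish, cut $[0,T]$ at those $t_i$ that it contains, and add \eqref{phase1} and \eqref{phase2} over the pieces. The tie times add up to $\Theta([0,T])$, and $B/\kappa+11NB/\epsilon\le T_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{divergence}]
All functions involved are locally Lipschitz, and all derivatives below are taken almost everywhere. Write $\partial=\partial/\partial x_i$. By \eqref{phiprime} and $m_i\ge1$,
\[
|\partial W_i|+\sum_j|\partial F_{ij}|\le1.01\lambda\Big(7+W_i+\sum_jF_{ij}\Big)\le8\lambda S_i .
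\]
Recall that $v_i$ is a weighted average of numbers in $[-1.01,1.01]$. Each of these numbers is nondecreasing in $x_i$, so $\partial v_i\ge-2.02\cdot8\lambda\ge-17\lambda$. Also $|\partial\theta_i|\le2.1\lambda$, and hence $\partial\max\{v_i,\theta_iv_i\}\ge-19.5\lambda$. The same averaging argument gives
\[
\partial\beta_i\ge-8\kappa\lambda+\frac\kappa w\sum_{j:\,0<\xi_{ij}<w}\frac{F_{ij}}{S_i}.
\]
For $x_j>x_i$,
\[
\partial\,\frac{2(r_{ij}-1)}{a(x_j-x_i)}=\frac2a\Big(\frac{r_{ij}-1}{(x_j-x_i)^2}-\frac1{r_{ij}}\Big)\ge-2\lambda ,
\]
so $\partial c_i\ge-2\lambda$. Therefore $\partial U_i^x\ge-20\lambda$ for every $i$.

In a tie, take $i$ and $j$ as in its definition. Since $i$ is unblocked, the limit $c_i$ is inactive. The states with $\xi_{ij}=0$ form a null set. So almost everywhere on ties, this robot satisfies $\partial U_i^x\ge-20\lambda+\kappa/(8w)$.

For the vertical component, $|\partial\theta_i/\partial y_i|\le5\lambda/a$. The factor $\ramp(\epsilon P_i/m_i-1)$ varies only where $P_i\le2m_i/\epsilon$. By \eqref{phiprime}, its $y_i$-derivative is therefore at most $3\lambda$ in absolute value. Hence
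\[
\Big|\frac{\partial U_i^y}{\partial y_i}\Big|\le\frac{5.5\kappa\lambda}{a}+\kappa(3\lambda+1)+\frac\epsilon a\le\lambda .
\]
Summing over the robots proves the lemma.
\end{proof}

\subsection{Proof of the Main Theorem}\label{appmain}
\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{basic}, the QP returns $\nu\U_i$ and safety is preserved. Robots in their boxes are at least $1+10a-2\sqrt2a>1+7a$ apart, so they have no contacts. Lemma~\ref{funnel}(iii) and its proof then give local exponential stability, and exponential convergence after $\Tp$.

This remains true if $\Tp$ falls inside a sampling step. At the start of that step, each robot is within $1.1\tau$ of its box, so no robot has a contact and all vertical errors are shrinking. Each vertical error is then at most $a+\epsilon\tau$, so $|X_i(y_i)-x_{d_i}|\le2\epsilon\tau/a\le a$. Each robot moves horizontally toward $X_i(y_i)$ without passing it. Hence all robots are still in their boxes at the end of the step.

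(a) For $w=0$ there are no ties, so Lemma~\ref{park} gives $\Tp\le T_0$.

(b) Let $\phi_t$ be the flow on the strictly safe set. We use Liouville's formula for locally Lipschitz vector fields (see, e.g., \cite{ambrosio}). The maps $\phi_t$ are injective and locally bi-Lipschitz, and for every Borel set $A$,
\[
\vol\phi_T(A)=\int_A\exp\Big(\int_0^T\dv\U(\phi_t(\p))\,dt\Big)\,d\p .
\]
Preimages of null sets under $\phi_t$ are null. By Fubini's theorem, Lemma~\ref{divergence} therefore holds at almost every time along almost every trajectory.

Let $T\ge2T_0$, and let $A$ be the set in the statement. By Lemma~\ref{park}, each trajectory from $A$ has $\Theta([0,T])\ge T/(1200N^2)$. Since $w\le w_0$, for almost every $\p\in A$ we get
\[
\int_0^T\dv\U(\phi_t(\p))\,dt\ge\Big(\frac{10^6}{9600}-21\Big)N\lambda T\ge2T .
\]
By Lemma~\ref{basic}(iv), $\vol\phi_T(A)\le(2B)^{2N}\le e^{4NB}\le e^T$. Hence $\vol A\le e^{-T}$.

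Letting $T\to\infty$ and taking the union over integers $D\ge L+3$ shows that $\Tp<\infty$ for almost every strictly safe state. The remaining safe states form a null set.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{switch}]
Here time is physical. All applied controls satisfy the constraints of \eqref{qp} at the sampling instants. By convexity, $h_{ij}(t)\ge(1-\gamma(t-\bar t))h_{ij}(\bar t)\ge0$, so the team stays safe.

Each robot switches at most once. A robot that never switches is farther than $1+5a$ from all others at every sampling instant, so it never affects any $\U_j$. After the last switch, the robots that have switched, if any, follow a sampled trajectory of \eqref{law} for their own subteam. They converge by Theorem~\ref{main}(a).

Now let $i$ be a robot that never switches. At each sampling instant its feasible set in \eqref{qp} contains the ball of radius $\gamma a$ about $\boldsymbol0$. Hence $\norm{\bu_i^*}\ge\min\{\norm{\hat\bu_i},\gamma a\}$. By \eqref{proj}, a step of length $\Delta\le1/k_{p_i}$ reduces $\norm{\p_i-\p_{d_i}}^2$ by at least
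\[
\Big(\frac{2\Delta}{k_{p_i}}-\Delta^2\Big)\norm{\bu_i^*}^2\ge\frac{\Delta}{k_{p_i}}\min\big\{k_{p_i}\norm{\p_i-\p_{d_i}},\gamma a\big\}^2 .
\]
The step lengths have infinite sum, so $\p_i\to\p_{d_i}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{coins} M. Abellanas, S. Bereg, F. Hurtado, A. Garc\'ia Olaverri, D. Rappaport and J. Tejel. Moving coins. \emph{Computational Geometry} 34, 2006.
\bibitem{ambrosio} L. Ambrosio and G. Crippa. Continuity equations and ODE flows with non-smooth velocity. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 144, 2014.
\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. \emph{IEEE Trans. Automatic Control} 62, 2017.
\bibitem{arslan} O. Arslan, D. P. Guralnik and D. E. Koditschek. Coordinated robot navigation via hierarchical clustering. \emph{IEEE Trans. Robotics} 32, 2016.
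\bibitem{orca} J. van den Berg, S. J. Guy, M. Lin and D. Manocha. Reciprocal $n$-body collision avoidance. In \emph{Robotics Research}, Springer, 2011.
\bibitem{chen} Y. Chen, M. Guo and Z. Li. Deadlock resolution and recursive feasibility in MPC-based multirobot trajectory generation. \emph{IEEE Trans. Automatic Control} 69, 2024.
\bibitem{clss} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin. Asymptotic controllability implies feedback stabilization. \emph{IEEE Trans. Automatic Control} 42, 1997.
\bibitem{dim11} D. V. Dimarogonas. Sufficient conditions for decentralized navigation functions based controllers using canonical vector fields. In \emph{IEEE Conf. Decision and Control}, 2011.
\bibitem{dim07} D. V. Dimarogonas and K. J. Kyriakopoulos. Decentralized navigation functions for multiple robotic agents with limited sensing capabilities. \emph{J. Intelligent and Robotic Systems} 48, 2007.
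\bibitem{dim06} D. V. Dimarogonas, S. G. Loizou, K. J. Kyriakopoulos and M. M. Zavlanos. A feedback stabilization and collision avoidance scheme for multiple independent non-point agents. \emph{Automatica} 42, 2006.
\bibitem{erdmann} M. Erdmann and T. Lozano-P\'erez. On multiple moving objects. \emph{Algorithmica} 2, 1987.
\bibitem{grover} J. Grover, C. Liu and K. Sycara. The before, during and after of multi-robot deadlock. arXiv:2206.01781, 2022.
\bibitem{jankovic} M. Jankovic, M. Santillo and Y. Wang. Multiagent systems with CBF-based controllers: collision avoidance and liveness from instability. \emph{IEEE Trans. Control Systems Technology} 32, 2024.
\bibitem{karagoz} C. S. Karag\"oz, H. I. Bozma and D. E. Koditschek. Coordinated navigation of multiple independent disk-shaped robots. \emph{IEEE Trans. Robotics} 30, 2014.
\bibitem{kr} D. E. Koditschek and E. Rimon. Robot navigation functions on manifolds with boundary. \emph{Advances in Applied Mathematics} 11, 1990.
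\bibitem{rantzer} A. Rantzer. A dual to Lyapunov's stability theorem. \emph{Systems \& Control Letters} 42, 2001.
\bibitem{rifford} L. Rifford. Semiconcave control-Lyapunov functions and stabilizing feedbacks. \emph{SIAM J. Control and Optimization} 41, 2002.
\bibitem{rostomyan} G. Rostomyan, K. Savla and P. A. Ioannou. A coupled control barrier function approach to deadlock-free multi-robot conflict resolution. arXiv:2611.16218, 2026.
\bibitem{sinhmar} H. Sinhmar, V. Srivastava and N. E. Leonard. Neuromorphic decision dynamics for deadlock-free safe navigation in congested environments. arXiv:2610.33271, 2026.
\bibitem{sontag} E. D. Sontag. \emph{Mathematical Control Theory}, 2nd edition. Springer, 1998.
\bibitem{verginis} C. K. Verginis and D. V. Dimarogonas. Adaptive robot navigation with collision avoidance subject to 2nd-order uncertain dynamics. arXiv:2005.12599, 2020.
\bibitem{wang} L. Wang, A. D. Ames and M. Egerstedt. Safety barrier certificates for collisions-free multirobot systems. \emph{IEEE Trans. Robotics} 33, 2017.
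\end{thebibliography}
\end{document}
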